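\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Ridge Kernels from a Mean Value Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We return to the theorem of Dziedziul, Kryzhevich and Wieczy\'nski that, for $d>1$, sums of functions $g(\lan w,x\ran,\lan w,y\ran)$ are not dense in $C(\R^{2d})$. Their proof rests on the density criterion of Lin and Pinkus. Ours needs only the fact that an odd periodic function has mean zero, and it exhibits a polynomial whose error of best approximation is known exactly. We then derive directly the accompanying descriptions of the closure and the approximation of shift-invariant kernels by products of cosines.
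\end{abstract}

\maketitle

\section{Introduction}

A \textit{Mercer kernel} on $\R^d$ is a continuous symmetric function $k:\R^d\times\R^d\to\R$ all of whose Gram matrices $[k(x_i,x_j)]$ are positive semidefinite. It is \textit{shift invariant} if it depends only on $x-y$. Simple examples of Mercer kernels are the \textit{ridge kernels}
\begin{equation}\label{ridge}
k(x,y)=\sum_{j=1}^N c_j\,g_j(\lan w_j,x\ran+b_j)\,g_j(\lan w_j,y\ran+b_j),
\qquad c_j\ge0,\quad g_j\in C(\R).
\end{equation}
Rahimi and Recht \cite{RR} showed that the choice $g_j=\cos$ suffices to approximate every shift-invariant Mercer kernel uniformly on compact sets. Can one approximate everything by allowing arbitrary signs and arbitrary profiles? Dziedziul, Kryzhevich and Wieczy\'nski \cite[Theorem 3.1]{DKW} proved that one cannot: for $d>1$,
\begin{equation}\label{notdense}
\overline{\spa\{g(\lan w,x\ran,\lan w,y\ran): w\in\R^d,\ g\in C(\R^2)\}}\ne C(\R^{2d}).
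\end{equation}
They list the homogeneous polynomials that vanish on pairs of parallel vectors and then invoke the criterion of Lin and Pinkus \cite[Theorem 2.1]{LP}. One can shorten this by using only the polynomial $p=x_1y_2-x_2y_1$, but the analytic work then still lies in the criterion. There one applies the differential operator $p(D)$ to a smooth compactly supported function and checks that the result is non-zero and annihilates all the ridge terms. This takes the Fourier transform, or else smoothing and integration by parts. Later work of Tian \cite{Tian} concerns the cone generated by kernels of type \eqref{ridge}, rather than their linear span.

Our contribution is a proof of \eqref{notdense} that uses none of these tools; see Theorem~\ref{main}. Let a point travel around the unit circle at unit speed, with position $x$ and velocity $y$. Its shadow on any line performs the same oscillation for both senses of rotation, up to a shift in time. Thus the time average of $g(\lan w,x\ran,\lan w,y\ran)$ does not depend on the sense of rotation. The angular momentum $x_1y_2-x_2y_1$, however, is $1$ for one sense and $-1$ for the other.

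The equality of the two averages has a classical source. Smooth functions $g(\lan w,x\ran,\lan w,y\ran)$ solve John's equation $F_{x_1y_2}=F_{x_2y_1}$ \cite{John}, and for solutions of that equation the equality is a case of \'Asgeirsson's mean value theorem \cite{Asg}; see also \cite{CG}. We do not use that theorem, because for our functions the equality is visible at once. Bounding an error from below by an annihilating functional is also standard; see \cite{Ism} for ridge functions with fixed directions. What we have not found in the literature is the use of these two averages to prove \eqref{notdense}.

We prove the whole of \cite[Theorem 3.1]{DKW}. Its algebraic half is a comparison of coefficients, which we take from \cite{DKW} in condensed form; our proof of \eqref{notdense} does not depend on it. In Sections~\ref{sec:closure} and~\ref{sec:cos} we recover Theorem~4.2, Corollary~4.3 and Theorem~5.1 of \cite{DKW}, with the Stone--Weierstrass theorem as the only outside result. The part of \cite{DKW} on universal families and algorithms is a separate matter and is not treated here.

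\section{Preliminaries}

We keep close to the notation of \cite{DKW}. Throughout, $d>1$, functions are real valued, and closures of function spaces refer to uniform convergence on compact sets. The symbol $\Omega_S$ denotes the family of $2\times2d$ matrices with rows $(w,0)$ and $(0,-w)$, $w\in\R^d$. The span of the associated ridge functions and the union of the row spaces are
\begin{align*}
\calM(\Omega_S)&=\spa\{g(\lan w,x\ran,\lan w,y\ran): w\in\R^d,\ g\in C(\R^2)\},\\
L(\Omega_S)&=\{(\alpha w,\beta w): w\in\R^d,\ \alpha,\beta\in\R\},
\end{align*}
where the minus sign has been absorbed into $g$ and $\beta$. The minors
\[
\delta_{ij}(x,y)=x_iy_j-x_jy_i
\]
vanish on $L(\Omega_S)$.

Let $\calH_{\Omega_S,n}$ be the space of homogeneous polynomials of degree $n$ in $(x,y)$ that vanish on $L(\Omega_S)$. For a multi-index $s\in\Z_+^d$ and $0\le l\le|s|$ put
\begin{align*}
\Delta_{s,l}&=\{m\in\Z_+^d: |m|=l,\ m_i\le s_i\text{ for all }i\},\\
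\calH(\Delta_{s,l})&=\Big\{\sum_{m\in\Delta_{s,l}}a_m x^m y^{s-m}:\ \sum_{m\in\Delta_{s,l}}a_m=0\Big\}.
\end{align*}
We write $\|\cdot\|$ for the Euclidean norm.

\section{Vanishing polynomials and non-density of $\calM(\Omega_S)$}

\begin{theorem}\label{main}
For every $n\ge0$,
\begin{equation}\label{blocks}
\calH_{\Omega_S,n}=\bigoplus_{|s|=n,\ 0<l<n}\calH(\Delta_{s,l}).
\end{equation}
The space $\calM(\Omega_S)$ is not dense in $C(\R^{2d})$. More precisely,
\begin{equation}\label{error}
\max_{\|x\|=\|y\|=1}|\delta_{12}(x,y)-F(x,y)|\ge1
\qquad\text{for all }F\in\calM(\Omega_S).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: the decomposition.} A homogeneous polynomial of degree $n$ is uniquely of the form
$P=\sum_{|s|=n}\sum_{l=0}^n\sum_{m\in\Delta_{s,l}}a_{s,m}x^my^{s-m}$, and then
\[
P(\alpha w,\beta w)=\sum_{|s|=n}\sum_{l=0}^n\Big(\sum_{m\in\Delta_{s,l}}a_{s,m}\Big)\alpha^l\beta^{n-l}w^s .
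\]
This vanishes identically exactly when every bracket is zero. For $l=0$ and $l=n$ the bracket consists of one coefficient, so these blocks drop out. This is \eqref{blocks}.

\textbf{Step 2: non-density.} Let $u(t)=(\cos t,\sin t,0,\dots,0)$, and for $F\in C(\R^{2d})$ set
\begin{equation}\label{Lambda}
\Lambda F=\frac1{4\pi}\int_0^{2\pi}\Big[F\big(u(t),u'(t)\big)-F\big(u(t),-u'(t)\big)\Big]\,dt .
\end{equation}
If $F(x,y)=g(\lan w,x\ran,\lan w,y\ran)$ and $(w_1,w_2)=(r\cos\varphi,r\sin\varphi)$, then
\[
F\big(u(t),\pm u'(t)\big)=g\big(r\cos(t-\varphi),\,\mp r\sin(t-\varphi)\big).
\]
The integrand in \eqref{Lambda} is therefore an odd $2\pi$-periodic function of $t-\varphi$, and so $\Lambda$ vanishes on $\calM(\Omega_S)$. But $\delta_{12}(u,\pm u')=\pm1$. Hence, for every $F\in\calM(\Omega_S)$,
\[
1=\Lambda(\delta_{12}-F)\le\max_{\|x\|=\|y\|=1}|\delta_{12}(x,y)-F(x,y)|. \qedhere
\]
\end{proof}

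The constant in \eqref{error} is attained at $F=0$, since $|\delta_{12}(x,y)|\le\|x\|\,\|y\|$. Thus zero is a best approximation to $\delta_{12}$ on the product of two unit spheres, and also on the product of two unit balls.

In \cite{DKW}, formula \eqref{blocks} is printed with a union sign. The sum is what the argument there establishes, and it is the necessary reading: $(x_1+y_1)\delta_{12}$ belongs to $\calH_{\Omega_S,3}$ but to no single $\calH(\Delta_{s,l})$.

\section{Polynomials in the closure of $\calM(\Omega_S)$}\label{sec:closure}

Let $\calN_S\subset\R^{2d}$ be the set of common zeros of all polynomials that vanish on $L(\Omega_S)$. The next statement is \cite[Theorem 4.2]{DKW}. It amounts to the familiar description of matrices of rank at most one by their $2\times2$ minors.

\begin{theorem}
We have $L(\Omega_S)=\overline{L(\Omega_S)}=\calN_S$.
\end{theorem}

\begin{proof}
The set $\calN_S$ is closed and contains $L(\Omega_S)$. Conversely, let $(x,y)\in\calN_S$, so that $\delta_{ij}(x,y)=0$ for all $i,j$. Either $x=0$, or some $x_i\ne0$ and then $y=(y_i/x_i)x$. In both cases $(x,y)\in L(\Omega_S)$.
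\end{proof}

Now let
\[
\calC_2=\spa\{\lan a,(x,y)\ran^l: a\in L(\Omega_S),\ l\in\Z_+\}.
\]
The following is \cite[Corollary 4.3]{DKW}, obtained there from \cite[Theorem 4.1]{LP}.

\begin{proposition}
We have $\overline{\calM(\Omega_S)}=\overline{\calC_2}$.
\end{proposition}

\begin{proof}
Fix $w$ and write $\xi=\lan w,x\ran$, $\eta=\lan w,y\ran$. The generator of $\calC_2$ with $a=(\alpha w,\beta w)$ is $(\alpha\xi+\beta\eta)^l$, so $\calC_2\subset\calM(\Omega_S)$. Taking $\alpha=1$, $\beta=0,1,\dots,l$ and inverting a Vandermonde matrix, we find $\xi^{l-j}\eta^j\in\calC_2$ for $0\le j\le l$. Every $g\in C(\R^2)$ is a limit of polynomials, uniformly on compact sets. Hence $g(\xi,\eta)\in\overline{\calC_2}$.
\end{proof}

The polynomial $\delta_{12}$ is antisymmetric, but $\Lambda$ also yields obstructions for Mercer kernels. Consider the two examples from \cite[Section 4]{DKW},
\[
k_\pm(x,y)=(x_1^2\pm x_2^2)(y_1^2\pm y_2^2).
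\]

\begin{corollary}
If $K\subset\R^{2d}$ is compact and has non-empty interior, then neither $k_+$ nor $k_-$ is a uniform limit on $K$ of functions from $\calM(\Omega_S)$.
\end{corollary}

\begin{proof}
Choose an interior point $(a,b)$ of $K$ with $\delta_{12}(a,b)\ne0$, and $\rho>0$ such that $(a+\rho x,b+\rho y)\in K$ whenever $\|x\|=\|y\|=1$. The substitution $(TF)(x,y)=F(a+\rho x,b+\rho y)$ maps $\calM(\Omega_S)$ into itself. By Step~2 above,
\[
\max_K|k_\pm-F|\ge|\Lambda Tk_\pm|\qquad\text{for all }F\in\calM(\Omega_S).
\]
With $B(x,y)=x_1y_1\pm x_2y_2$, the integrand of $\Lambda Tk_\pm$ is
\[
\big(B(a,a)+2\rho B(a,u)+\rho^2B(u,u)\big)\cdot4\rho B(b,u').
\]
The first and third products change sign under $t\mapsto t+\pi$ and integrate to zero. Therefore
\[
\Lambda Tk_\pm=\frac{2\rho^2}{\pi}\int_0^{2\pi}(a_1\cos t\pm a_2\sin t)(-b_1\sin t\pm b_2\cos t)\,dt
=\pm2\rho^2\delta_{12}(a,b),
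\]
which is not zero.
\end{proof}

\section{Approximation by products of cosines}\label{sec:cos}

We finish with the positive result \cite[Theorem 5.1]{DKW}. Its proof there uses the universal approximation theorem and a quadrature in the phase. Trigonometric sums and the two phases $0$ and $\pi/2$ suffice; these phases correspond to the cosine--sine pair of features of Rahimi and Recht \cite{RR}. The symmetry hypothesis below is made in the proof in \cite{DKW}, and it is necessary because the approximants are symmetric.

\begin{theorem}
Let $k(x,y)=f(x-y)$ with $f\in C(\R^d)$. Then $k\in\overline{\calM(\Omega_S)}$. If $k$ is also symmetric, then for each compact $K\subset\R^{2d}$ and each $\varepsilon>0$ one can find $N$, $c_j\in\R$ and $w_j\in\R^d$ with
\[
\Big|k(x,y)-\sum_{j=1}^N\ \sum_{t\in\{0,\pi/2\}}c_j\cos(\lan w_j,x\ran+t)\cos(\lan w_j,y\ran+t)\Big|\le\varepsilon,
\qquad(x,y)\in K.
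\]
\end{theorem}

\begin{proof}
Take a closed ball centred at $0$ that contains $x-y$ for all $(x,y)\in K$. The finite sums
\[
S(v)=\sum_j\big(c_j\cos\lan w_j,v\ran+e_j\sin\lan w_j,v\ran\big)
\]
form an algebra that contains the constants and separates points. By the Stone--Weierstrass theorem, some $S$ satisfies $|f-S|\le\varepsilon$ on the ball. Since $S(x-y)\in\calM(\Omega_S)$, the first claim follows.

If $k$ is symmetric, then $f$ is even, so the even part $\sum_jc_j\cos\lan w_j,v\ran$ of $S$ is also within $\varepsilon$ of $f$ on the ball. It remains to put $v=x-y$ and use
\[
\cos(\xi-\eta)=\cos\xi\cos\eta+\cos(\xi+\pi/2)\cos(\eta+\pi/2).\qedhere
\]
\end{proof}

\end{document}
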